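\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\shin}{\ensuremath{\mathcal{SHIN}}}
\newcommand{\fshin}{\ensuremath{\mathrm{f}_{KD}\text{-}\mathcal{SHIN}}}
\newcommand{\fsi}{\ensuremath{\mathrm{f}_{KD}\text{-}\mathcal{SI}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Tr}{\mathsf{Trans}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\sss}{\sqsubseteq^{*}}
\newcommand{\psup}{\mathop{\mathrm{sup}^{p}}}
\newcommand{\tup}[1]{\langle #1\rangle}

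\title{A Short Decidability Proof for the\\ Fuzzy Description Logic \fshin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fuzzy Description Logic \fshin{} combines degrees of membership with
transitive and inverse roles, role hierarchies and number restrictions on
simple roles. Its decidability has been approached through a large tableaux
calculus, and through a translation that leaves the main difficulty to the
classical logic \shin. In this paper we give a short direct proof that assumes
no other decidability result. We round the degrees to a finite set, express
transitivity by one inequality, and assemble models from pieces with two nodes.
This yields a procedure that decides knowledge base satisfiability, concept
satisfiability and subsumption in deterministic exponential time, for rational
degrees in the input and even with general concept inclusions. The procedure
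replaces the original calculus, which as printed accepts some inconsistent
ABoxes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fuzzy Description Logics (DLs) are used to represent knowledge that holds only
to some degree. An image analysis system, for instance, may report that a
region $a$ is part of a region $b$ to degree at least $0.8$, and that $b$ is
part of $c$ to degree at least $0.9$. Since parthood is transitive, a reasoner
should conclude that $a$ is part of $c$ to degree at least $0.8$. It should also
be able to pass from a whole back to its parts, and to count them. The logic
\fshin{} offers all these features.

The main theorem of \citet[Theorem~6.12]{Stoilos07} provides a decision
procedure for ABox consistency in \fshin, and for concept satisfiability and
subsumption with respect to simple terminologies. The procedure is a tableaux
algorithm that runs in 2-\textsc{NExpTime}. Most of the work is caused by the
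interaction of inverse roles and counting, which can force all models to be
infinite. The algorithm therefore merges nodes and uses pair-wise blocking, and
its soundness proof unravels a finite forest. The other established proof
translates a fuzzy knowledge base into a classical one
\citep{Straccia04,Bobillo06}. It must then be completed by a decidability proof
for classical \shin, where the same interaction has to be faced.

In this paper we prove decidability from the definitions. First, a monotone map
sends every degree into a small finite set. Secondly, transitivity is replaced
by an inequality between the degrees at two nodes. After that, the only
requirement that involves more than two nodes is that each node has the right
number of neighbours of each kind. We meet it by attaching two-node pieces,
called dominoes, and the algorithm simply discards the dominoes whose new node
cannot be served in the same way. One test covers existential, value, at-least
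and at-most restrictions, at named and unnamed elements alike. The proof needs
no negation normal form, no case analysis on inequality signs, no merging or
blocking, no automata and no translation into another logic. Its ingredients
have precedents, which we credit in Section~\ref{sec:relwork}. The contribution
is the short proof that they form together.

The theorem of \citeauthor{Stoilos07} is worded as a statement about their
particular rules, and in this literal form it is false. Let $R$ be transitive
and consider the ABox
\begin{equation}\label{eq:abox}
(\tup{a,b}:R)\geq 0.8,\qquad (\tup{b,c}:R)\geq 0.9,\qquad
(\tup{a,c}:R)\leq 0.5,
\end{equation}
which is inconsistent, as we saw above. Its initial completion-forest has empty
node labels, so no rule applies. Each pair of nodes carries a single
constraint, so there is no clash, and the algorithm answers ``consistent''. Any
correct proof must thus change the algorithm. We give a sound, complete and
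terminating procedure for the same three problems, for the whole language,
including such ABoxes (Theorem~\ref{thm:main}). It can also be run as a
tableaux algorithm with a single rule (Remark~\ref{rem:tableaux}).

Section~\ref{sec:prelim} collects some facts about suprema.
Section~\ref{sec:logic} defines the logic and shows that finitely many degrees
suffice. Section~\ref{sec:trans} deals with transitive roles.
Section~\ref{sec:reasoning} presents the algorithm and proves its termination,
soundness and completeness. Section~\ref{sec:relwork} compares the proof with
earlier ones, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

All quantifiers of the logic come from one operation, the ``$p$-th largest
value''. For $p\geq1$ and a family $(v_y)_{y\in Y}$ in $[0,1]$, let
\[
\psup_{y\in Y}v_y=\sup\bigl\{\min_{y\in Z}v_y \bigm| Z\subseteq Y,\ |Z|=p\bigr\},
\qquad\text{where }\sup\emptyset=0 .
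\]
A \emph{rescaling} is a non-decreasing map $h:[0,1]\to[0,1]$ such that $h(0)=0$
and $h(1-v)=1-h(v)$ for all $v$. Being monotone, it commutes with finite
minima.

\begin{lemma}\label{lem:sup}
Let $m=\psup_{y\in Y}v_y$.
\begin{enumerate}
\item[(a)] Adding members to the family cannot decrease $m$, and adding zeros
does not change it.
\item[(b)] Some countable subfamily has the same value $m$. If the $v_y$ take
finitely many values, then some subfamily with at most $p$ members has value
$m$, and for $d>0$ we have $m\geq d$ iff $v_y\geq d$ for at least $p$ indices
$y$.
\item[(c)] If a rescaling $h$ is continuous at $m$, then
$\psup_{y\in Y}h(v_y)=h(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate, and so are (b) and (c) when $|Y|<p$. Otherwise, choose
$p$-element sets $Z_1,Z_2,\ldots$ whose minima $m_1,m_2,\ldots$ converge to $m$.
Their union is countable, and if there are finitely many values then some $m_i$
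equals $m$. This gives (b). In (c), the left side is at most $h(m)$ by
monotonicity, and at least $\lim_i h(m_i)=h(m)$.
\end{proof}

\section{The \fshin{} DL and Its Degrees}\label{sec:logic}

\subsection{Syntax and Semantics}

A \emph{role} is a role name $r$ or its inverse $r^-$, and we put $\Inv(r)=r^-$
and $\Inv(r^-)=r$. An \emph{RBox} $\R$ is a finite set of axioms $\Tr(R)$ and
$R\sqsubseteq S$. We assume that with these it contains their consequences
$\Tr(\Inv(R))$ and $\Inv(R)\sqsubseteq\Inv(S)$, and we write $\sss$ for the
reflexive and transitive closure of $\sqsubseteq$. A role $P$ is called
\emph{transitive} if $\Tr(P)\in\R$, and $R$ is \emph{simple} if there is no
transitive $P\sss R$.

\emph{Concepts} are built from concept names $A$ by
\[
C,D::=\top\mid A\mid\neg C\mid C\sqcap D\mid{\geq}p\,R.C,
\]
where $p\geq1$, and $R$ is simple if $p\geq2$. A \emph{fuzzy interpretation}
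$\I$ has a non-empty domain $\Delta$. It assigns an element $a^\I$ to each
individual name, a map $A^\I:\Delta\to[0,1]$ to each concept name, and a map
$r^\I:\Delta^2\to[0,1]$ to each role name. It is extended by
$(r^-)^\I(x,y)=r^\I(y,x)$ and
\begin{gather}
\top^\I(x)=1,\qquad(\neg C)^\I(x)=1-C^\I(x),\qquad
(C\sqcap D)^\I(x)=\min(C^\I(x),D^\I(x)),\label{eq:bool}\\
({\geq}p\,R.C)^\I(x)=\psup_{y\in\Delta}\min(R^\I(x,y),C^\I(y)).\label{eq:count}
\end{gather}
The remaining constructors of \fshin{} are abbreviations:
\begin{gather*}
\bot=\neg\top,\qquad C\sqcup D=\neg(\neg C\sqcap\neg D),\qquad
\exists R.C={\geq}1\,R.C,\qquad\forall R.C=\neg\exists R.\neg C,\\
{\geq}0\,R=\top,\qquad{\geq}p\,R={\geq}p\,R.\top\ \ (p\geq1),\qquad
{\leq}p\,R=\neg\,{\geq}(p+1)\,R .
\end{gather*}
They receive exactly the degrees prescribed by
\citet{Stoilos07}.\footnote{The elements counted by a number restriction are
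pairwise distinct. This is left implicit in Table~2 of that paper and is used
throughout its Section~6.} For example,
$(\forall R.C)^\I(x)=\inf_y\max(1-R^\I(x,y),C^\I(y))$, which is the
Kleene-Dienes reading. Our syntax is slightly larger than theirs, since its
number restrictions are qualified.

A \emph{TBox} $\T$ is a finite set of inclusions $C\sqsubseteq D$, where
$C\equiv D$ stands for two inclusions. Simple terminologies, which consist of
acyclic definitions, are a special case. An \emph{ABox} $\A$ is a finite set of
assertions $(a:C)\bowtie n$, $(\tup{a,b}:R)\bowtie n$ and $a\not\doteq b$, where
${\bowtie}\in\{\geq,>,\leq,<\}$ and $n\in[0,1]$ is rational. These mean
$C^\I(a^\I)\bowtie n$, $R^\I(a^\I,b^\I)\bowtie n$ and $a^\I\neq b^\I$. An
inclusion between concepts or roles means $\leq$ at every point, and $\Tr(R)$
means that $\min(R^\I(x,y),R^\I(y,z))\leq R^\I(x,z)$ for all $x,y,z$.

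A \emph{knowledge base} $\Sigma=\tup{\T,\R,\A}$ is \emph{satisfiable}, and $\A$
is \emph{consistent} w.r.t.\ $\T$ and $\R$, if $\Sigma$ has a \emph{model},
that is, an interpretation satisfying all its axioms. A concept $C$ is
\emph{satisfiable} w.r.t.\ $\T$ and $\R$ if $C^\I(x)>0$ for some element $x$ of
some model $\I$ of $\T$ and $\R$. It is \emph{subsumed} by $D$ if
$C^\I\leq D^\I$ in all such models. We write $\sub(\Sigma)$ for the set of all
sub-concepts of concepts in $\Sigma$. Adding $(a:\top)\geq1$ if necessary, we
assume that $\A$ mentions an individual.

\subsection{Rescaling the Degrees}

For a rescaling $h$, let $h\I$ be obtained from $\I$ by applying $h$ to the
degrees of all concept and role names.

\begin{lemma}\label{lem:rescale}
Let $\Sigma=\tup{\T,\R,\A}$, let $\I$ be a model of $\T$ and $\R$, and let $h$
be a rescaling that is continuous at $C^\I(x)$ for all $C\in\sub(\Sigma)$ and
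$x\in\Delta$. Then $C^{h\I}=h\circ C^\I$ for all $C\in\sub(\Sigma)$, and $h\I$
is a model of $\T$ and $\R$.
\end{lemma}

\begin{proof}
The map $h$ commutes with the operations in \eqref{eq:bool} and, by
Lemma~\ref{lem:sup}(c), with the one in \eqref{eq:count}. The first claim
follows by induction on $C$. The axioms of $\T$ and $\R$ are non-strict
inequalities between degrees or minima of degrees, so $h$ preserves them.
\end{proof}

Let $N$ consist of $0$, $1$, and the numbers $n$ and $1-n$ for every degree $n$
in $\A$. A \emph{gap} is an open interval between consecutive members of $N$.
Let $X$ consist of $N$ and the midpoints of all gaps.

\begin{lemma}\label{lem:finite}
A satisfiable $\Sigma$ has a model in which all degrees lie in $X$.
\end{lemma}

\begin{proof}
Let $\I$ be a model. We first make it countable. For each element $x$ and each
${\geq}p\,R.C\in\sub(\Sigma)$, choose countably many elements $y$ that already
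yield the value \eqref{eq:count}, by Lemma~\ref{lem:sup}(b). Close the set of
elements named in $\A$ under these choices, and restrict $\I$ to the resulting
countable set. The role axioms remain true and, by induction on concepts, the
degrees of $\sub(\Sigma)$ do not change.

For $\varepsilon>0$ smaller than half the length of every gap, define
\[
h_\varepsilon(v)=
\begin{cases}
n&\text{if $n\in N$ and $|v-n|<\varepsilon$,}\\
\text{the midpoint of the gap containing $v$}&\text{if there is no such $n$.}
\end{cases}
\]
This is a rescaling into $X$, continuous except at the points
$n\pm\varepsilon$. Since $\I$ is countable, Lemma~\ref{lem:rescale} applies for
all but countably many $\varepsilon$. Moreover, for fixed $v$ and all small
enough $\varepsilon$, the number $h_\varepsilon(v)$ compares with each member of
$N$ exactly as $v$ does. As $\A$ is finite, some $h_\varepsilon\I$ is thus a
model of $\Sigma$. All its degrees lie in $X$, because $X$ is finite, contains
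$0$, and is closed under $v\mapsto1-v$.
\end{proof}

Such a model is \emph{witnessed} in the sense of \citet{Hajek05}: its suprema
over non-empty sets are attained. Rescaling also justifies the test for
subsumption by two degrees, which is due to \citet{Straccia01}.

\begin{lemma}\label{lem:reduce}
W.r.t.\ $\T$ and $\R$, a concept $C$ is satisfiable iff $\{(a:C)>0\}$ is
consistent, and $C$ is not subsumed by $D$ iff $\{(a:C)>n,\ (a:D)<n\}$ is
consistent for $n=\frac14$ or for $n=\frac34$.
\end{lemma}

\begin{proof}
Only the last ``only if'' needs an argument. Let $C^\I(x)>v>D^\I(x)$ in a model
of $\T$ and $\R$, where we may choose $v\neq\frac12$. Let $h$ be the strictly
increasing, piecewise linear rescaling with break points $v$ and $1-v$ that maps
these two points onto $\{\frac14,\frac34\}$. Put $a^\I=x$ and apply
Lemma~\ref{lem:rescale}.
\end{proof}

\section{Transitivity in Fuzzy Tableaux}\label{sec:trans}

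We will make roles transitive by increasing their degrees, and this could
violate an upper bound in the ABox. We therefore first replace each assertion
$(\tup{a,b}:R)\lhd n$, where ${\lhd}\in\{\leq,<\}$, by
\[
(b:B)\geq1\qquad\text{and}\qquad(a:\exists R.B)\lhd n,
\]
with a new concept name $B$. These two assertions imply the old one.
Conversely, a model of the old one satisfies them if $B$ is given degree $1$ at
$b^\I$ and $0$ elsewhere. So from now on \emph{all role assertions in $\Sigma$
are lower bounds}.

Let $\mathbf{R}_\Sigma$ consist of the roles in $\Sigma$ and their inverses. Let
$\cl(\Sigma)$ be the least set that contains $\sub(\Sigma)$ and, with
$\exists R.C$, contains $\exists P.C$ for every transitive $P\sss R$. It is
closed under sub-concepts and has at most quadratically many members.

\begin{definition}\label{def:tableau}
A \emph{pre-tableau} $T$ is a set of \emph{nodes} with degrees $C^T(x)\in X$ and
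$R^T(x,y)\in X$, for $C\in\cl(\Sigma)$ and $R\in\mathbf{R}_\Sigma$, such that
for all nodes $x,y$, equal or not:
\begin{enumerate}
\item the equations \eqref{eq:bool} hold, with $T$ in place of $\I$, for the
concepts in $\cl(\Sigma)$;
\item $C^T(x)\leq D^T(x)$ for all $C\sqsubseteq D$ in $\T$;
\item $\Inv(R)^T(x,y)=R^T(y,x)$, and $R^T(x,y)\leq S^T(x,y)$ if $R\sss S$;
\item $\min(P^T(x,y),(\exists P.C)^T(y))\leq(\exists R.C)^T(x)$ if
$\exists R.C\in\cl(\Sigma)$, $P\sss R$ and $P$ is transitive.
\end{enumerate}
A node $x$ is \emph{saturated} if, for all ${\geq}p\,R.C\in\cl(\Sigma)$,
\[
({\geq}p\,R.C)^T(x)=\psup_{y\text{ a node}}\min(R^T(x,y),C^T(y)).
\]
A \emph{naming} assigns a node $a^T$ to each individual of $\A$ so that all
assertions of $\A$ hold with $T$ in place of $\I$. A \emph{fuzzy tableau} for
$\Sigma$ is a pre-tableau with a naming, all of whose nodes are saturated.
\end{definition}

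\begin{lemma}\label{lem:tableau}
$\Sigma$ is satisfiable iff it has a fuzzy tableau.
\end{lemma}

\begin{proof}
A model $\I$ as in Lemma~\ref{lem:finite} is itself a fuzzy tableau. Only
Property~4 needs checking, and it follows by taking the supremum over $z$ in
\[
\min(P^\I(x,y),P^\I(y,z),C^\I(z))\leq\min(R^\I(x,z),C^\I(z))
\leq(\exists R.C)^\I(x).
\]

For the converse, let $T$ be a fuzzy tableau. An \emph{$R$-path} from $x_0$ to
$x_k$ is a sequence of nodes $x_0,\ldots,x_k$, with $k\geq1$, labelled by a role
$P\sss R$ that must be transitive if $k\geq2$. Its \emph{weight} is
$\min_iP^T(x_{i-1},x_i)$. Define $\I$ on the nodes of $T$ by $a^\I=a^T$,
$A^\I=A^T$ and
\[
R^\I(x,y)=\text{the largest weight of an $R$-path from $x$ to $y$},
\]
interpreting names outside $\Sigma$ arbitrarily. Reversing an $R$-path and
inverting its label gives an $\Inv(R)$-path of the same weight, so this respects
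inverses. If $R\sss S$, every $R$-path is an $S$-path. If $R$ is transitive, any
$R$-path can be relabelled by $R$ without losing weight, and paths labelled by
$R$ can be concatenated. Hence $\I$ satisfies $\R$. Furthermore $R^\I\geq R^T$,
and by Property~3 equality holds if $R$ is simple.

We claim that, for $\exists R.C\in\cl(\Sigma)$ and an $R$-path $x_0,\ldots,x_k$
of weight $w$,
\begin{equation}\label{eq:path}
\min(w,C^T(x_k))\leq(\exists R.C)^T(x_0).
\end{equation}
We use induction on $k$, for all $R$ at once. If $k=1$, then $w\leq R^T(x_0,x_1)$
and the claim holds because $x_0$ is saturated. If $k\geq2$, the label $P$ is
transitive and $x_1,\ldots,x_k$ is a $P$-path. The left side of \eqref{eq:path}
is then at most $P^T(x_0,x_1)$ and, by induction, at most
$(\exists P.C)^T(x_1)$. Property~4 gives the claim.

Now $C^\I=C^T$ for all $C\in\cl(\Sigma)$, by induction on concepts. Property~1
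covers $\top$, $\neg$ and $\sqcap$, and saturation covers ${\geq}p\,R.C$ for
simple $R$. If $R$ is not simple, then $p=1$. In this case saturation and
$R^\I\geq R^T$ give $(\exists R.C)^\I\geq(\exists R.C)^T$, and \eqref{eq:path}
gives the opposite inequality. So $\I$ satisfies $\T$ and the concept
assertions. It satisfies the assertions $a\not\doteq b$ because $a^\I=a^T$, and
the role assertions because they are lower bounds.
\end{proof}

\begin{example}
The last assertion of \eqref{eq:abox} is replaced by $(c:B)\geq1$ and
$(a:\exists R.B)\leq0.5$. In a fuzzy tableau, saturation would give
$\exists R.B$ degree at least $0.9$ at $b^T$, and Property~4 would give it degree
at least $0.8$ at $a^T$. Hence there is no fuzzy tableau.
\hfill$\diamondsuit$
\end{example}

\section{Reasoning with Inverse Roles and Number Restrictions}
\label{sec:reasoning}

It remains to decide whether a fuzzy tableau exists. Properties 1--4 involve at
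most two nodes at a time. In particular, the restriction $T|U$ of a pre-tableau
$T$ to a set $U$ of nodes is again a pre-tableau. We now take pre-tableaux apart
into two-node pieces and reassemble them.

\subsection{An Algorithm for Finding a Fuzzy Tableau}

\begin{definition}[Dominoes]
A \emph{domino} is a pre-tableau with the two nodes $0$ and $1$. Node $1$ is its
\emph{tip}. For distinct nodes $x,y$ of a pre-tableau $T$, let $T[x,y]$ be the
domino obtained from $T|\{x,y\}$ by renaming $x$ to $0$ and $y$ to $1$.

A domino $\delta$ can be \emph{attached} to a node $x$ of $T$ if $\delta|\{0\}$
and $T|\{x\}$ carry the same degrees. To attach it, add a new node $y$ such that
$T[x,y]=\delta$, and let all role degrees between $y$ and the old nodes other
than $x$ be $0$.

For a set $W$ of dominoes, a node is \emph{$W$-saturable} if it becomes
saturated when suitable members of $W$ are attached to it. Any finite number of
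them may be used, including none, and repetitions are allowed.
\end{definition}

Attaching a domino yields a pre-tableau, since Properties 3 and 4 hold trivially
for two nodes between which all role degrees are $0$.

The \emph{view} of a node $x$ consists of the degrees in $T|\{x\}$ and the
multiset of dominoes $T[x,y]$, taken over those $y\neq x$ for which some
$R^T(x,y)$ is positive. By Lemma~\ref{lem:sup}(a), the view of $x$ determines
whether $x$ is saturated, and also whether it is $W$-saturable. We will use the
following immediate observation.
\begin{quote}
$(*)$ Attaching $\delta$ to $x$ changes the view of no old node except $x$, and
the new node has the same view as the tip of $\delta$.
\end{quote}

\begin{definition}[Algorithm]\label{def:alg}
A \emph{core} is a pre-tableau with a naming in which every node has the form
$a^T$. Several individuals may name the same node. The algorithm proceeds as
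follows.
\begin{enumerate}
\item Let $W$ be the set of all dominoes.
\item As long as the tip of some $\delta\in W$ is not $W$-saturable in $\delta$,
remove $\delta$ from $W$.
\item Accept iff there is a core all of whose nodes are $W$-saturable.
\end{enumerate}
\end{definition}

\begin{example}
The axioms $\top\sqsubseteq\exists R.\top$, $\top\sqsubseteq{\leq}1\,R^-$ and
$(a:\exists R^-.\top)\leq0$ have only infinite models. Consider the two dominoes
$\delta_0,\delta_1$ in which $R$ has degree $1$ on $(0,1)$ and $0$ elsewhere,
both nodes satisfy the TBox, and $\exists R^-.\top$ has degree $1$ at the tip and
degree $i$ at node $0$ of $\delta_i$. Attaching $\delta_1$ saturates either tip,
so neither domino is ever removed. Attaching $\delta_0$ saturates the core
$\delta_0|\{0\}$, so the algorithm accepts.
\hfill$\diamondsuit$
\end{example}

\subsection{Decidability of \fshin}

\begin{lemma}[Termination]\label{lem:term}
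The algorithm can be carried out in deterministic time $2^{O(s^4)}$, where $s$
is the size of $\Sigma$ with all numbers written in binary.
\end{lemma}

\begin{proof}
There are $O(s)$ degrees in $X$, roles and individuals, and $O(s^2)$ concepts in
$\cl(\Sigma)$. A domino or core is thus a table with $O(s^3)$ entries, each with
$O(s)$ possible values, so all of them can be listed in time $2^{O(s^4)}$. Each
round of Step~2 removes a domino. It is therefore enough to test within this
bound whether a node $x$ of a domino or core $T$ is $W$-saturable.

For each concept $Q={\geq}p\,R.C$ in $\cl(\Sigma)$ and each positive $d\in X$,
count the nodes $y$ with $\min(R^T(x,y),C^T(y))\geq d$, stopping the count at
$p$. By Lemma~\ref{lem:sup}(b), $x$ is saturated iff the counters that have
reached their limit $p$ are exactly those with $Q^T(x)\geq d$. Attaching $\delta$
adds $1$ to each counter that is below its limit and satisfies
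$\min(R^\delta(0,1),C^\delta(1))\geq d$. It does not affect which dominoes can be
attached next. The test is thus a reachability problem in the graph of counter
vectors. There are $O(s^3)$ counters with $2^{O(s)}$ values each, so this graph
has size $2^{O(s^4)}$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If the algorithm accepts, then $\Sigma$ has a fuzzy tableau.
\end{lemma}

\begin{proof}
We have a set $W$ in which every tip is $W$-saturable, and a core $T_0$ in which
every node is $W$-saturable. Suppose that all nodes of a finite pre-tableau $T_i$
are $W$-saturable. Obtain $T_{i+1}$ by attaching members of $W$ to each
unsaturated node of $T_i$ so as to saturate it. By $(*)$, the attachments at
different nodes do not interfere, and the new nodes are again $W$-saturable.

The union of the chain $T_0,T_1,\ldots$ is a pre-tableau, since any two of its
nodes lie in some $T_i$, and it inherits the naming of $T_0$. Each node of $T_i$
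is saturated in $T_{i+1}$, and its view never changes afterwards. So the union is
a fuzzy tableau.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
If $\Sigma$ has a fuzzy tableau, then the algorithm accepts.
\end{lemma}

\begin{proof}
Let $T$ be a fuzzy tableau and let $W_T$ be the set of all dominoes $T[x,y]$. We
claim that every node $x$ of every restriction $T|U$ is $W_T$-saturable in $T|U$.
Indeed, by Lemma~\ref{lem:sup}(a,b) there is a finite set $Y$, with at most $p$
nodes for each ${\geq}p\,R.C\in\cl(\Sigma)$, such that $x$ is saturated in
$T|(U\cup Y)$. In $T|U$, attach $T[x,y]$ to $x$ for every $y\in Y\setminus U$.
Then $x$ has the same view as in $T|(U\cup Y)$, so it is saturated.

For $|U|=2$, the claim says that the tips of all members of $W_T$ are
$W_T$-saturable. Hence Step~2 preserves the inclusion $W_T\subseteq W$. For the
set $U$ of named nodes, the claim then shows that the core $T|U$ passes Step~3.
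\end{proof}

\begin{theorem}\label{thm:main}
Consider \fshin, with simple roles in number restrictions and rational degrees
in assertions. ABox consistency, concept satisfiability and concept subsumption
w.r.t.\ an RBox and an arbitrary TBox are decidable in deterministic exponential
time, even if numbers are written in binary. The answers are the same over all
models and over witnessed models.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:reduce} reduces the three problems to knowledge base
satisfiability. Expanding the abbreviations and replacing the upper bounds on
roles increases the size only linearly. By Lemmas~\ref{lem:tableau} and
\ref{lem:term}--\ref{lem:complete}, the algorithm of Definition~\ref{def:alg} then
decides satisfiability in exponential time. The last claim follows from
Lemmas~\ref{lem:finite} and~\ref{lem:reduce}.
\end{proof}

The theorem covers simple terminologies, which need not be unfolded. It also
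covers the sublogic \fsi, which has no role inclusions or number restrictions
and which \citet{Stoilos07} treat separately.

\begin{remark}\label{rem:tableaux}
The same lemmas justify a non-deterministic tableaux algorithm with one rule.
Let $q$ be the sum of the numbers $p$ over all ${\geq}p\,R.C\in\cl(\Sigma)$. Guess
a core, and call a node \emph{blocked} if the domino that created it has already
created an earlier node. While some unblocked node is unsaturated, guess at most
$q$ dominoes and attach them to it, rejecting unless it becomes saturated. Accept
when no such node remains.

Every run terminates, since each domino creates at most one unblocked node and
each node is treated at most once. If a run accepts, then by $(*)$ its core and
the set $W$ of dominoes it used have the two properties from which the proof of
Lemma~\ref{lem:sound} starts. If a fuzzy tableau $T$ exists, then by the proof of
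Lemma~\ref{lem:complete} a run that starts from the named nodes of $T$ can always
continue with dominoes from $W_T$.
\end{remark}

\section{Related Work}\label{sec:relwork}

Tableaux algorithms for the present semantics were given by \citet{Straccia01}
for fuzzy $\mathcal{ALC}$ and by \citet{Stoilos07} for \fshin, the latter building
on the classical calculus of \citet{Horrocks00}. In these algorithms a node label
is a growing set of bounds. A node can therefore acquire new obligations after
its neighbours have been created, and with inverse roles and counting this calls
for merging and for blocks that can be broken. In our proof all degrees at a node
are fixed when it is created, and all its missing neighbours are added in one
step.

\citet{Straccia04} translated fuzzy $\mathcal{ALCH}$ into its classical
counterpart, with a concept or role name for each threshold, and
\citet{Bobillo06} extended this to fuzzy $\mathcal{SHOIN}$ with general
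inclusions. Together with results for classical DLs, this method already gives
decidability and the exponential bound, and we claim neither as new. A complete
proof along this route consists of the translation, its two correctness
arguments, and a decision procedure for classical \shin{} knowledge bases. For
the last part, \citet{Tobies01} uses a further translation into
$\mathcal{ALCQI}b$, tree automata, and a pre-completion of the ABox.
\citet{Rudolph12} use a chain of reductions to $\mathcal{ALCI}b$ that removes
counting, then eliminate dominoes for the TBox, and handle the ABox in
disjunctive Datalog. Their algorithm is the closest ancestor of
Section~\ref{sec:reasoning}, and we have taken the word ``domino'' from it. We
test the tip of a domino while its other node is still present and is counted.
This makes the reductions for counting unnecessary, and the same test applies to
the ABox. Since the test works for any finite set of degrees, the translation to
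two degrees is unnecessary as well.

Elimination procedures go back to \citet{Pratt79}, and building models from small
pieces is the mosaic method of modal logic. In DLs it appears, for example, in
the work of \citet{Lutz05} on finite models with counting and in the knots of
\citet{Eiter09}. A recent description of a classical OWL~2 reasoner
\citep{System26} includes a reference procedure of a shape similar to ours, with
a finite core whose elements draw their successors from records that survive an
elimination. In the fuzzy setting, \citet{Borgwardt13,Borgwardt14} work directly
with exact degrees from a finite lattice, using automata and tableaux, for
$\mathcal{SHI}$ and hence without number restrictions.

The ideas of Sections~\ref{sec:logic} and~\ref{sec:trans} also have a history.
That only finitely many degrees matter underlies the work of
\citet{Straccia01,Straccia04}, and rounding to midpoints is used by
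\citet{Gebhart25}. We combine it with the usual L\"owenheim--Skolem argument and
move the jumps of the rounding map away from the degrees of the model, so that
witnessed models need not be assumed. Property~4 is the propagation principle of
\citet{Sattler96} and \citet{Horrocks99}, whose fuzzy form is due to
\citet{Stoilos07}. Lemma~\ref{lem:tableau} is the counterpart of their
Lemma~6.5 and uses the same closure of roles. Replacing a negative role assertion
by means of a new concept name is a standard device in classical DLs.

\section{Conclusions and Future Work}\label{sec:concl}

We have derived the decidability of \fshin{} from three facts: degrees can be
rounded, transitivity can be checked on pairs of nodes, and each node can be
given its neighbours without disturbing any other node. The resulting algorithm
is designed for a short proof. It lists all dominoes, so a practical version
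would have to represent them symbolically or generate them on demand. The
argument does not cover nominals, because it copies nodes freely. Nor does it
cover the {\L}ukasiewicz or product t-norms on $[0,1]$, which do not commute with
rescalings.

\end{document}
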